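# What Is a Masked Trace Worth? Matching PAC Bounds for Independent and Identically Leaking Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security bounds for masking usually grant the adversary the exact leakage distribution. A real adversary has to learn it, and normally does not see the masks. We determine the profiling and attack budgets that such an adversary needs against a Boolean encoding with $t\ge2$ shares that leak independently through the same unknown channel. The channel may belong to any class, with no parametric, noise, or boundedness assumption. The answer is read from the learning curve of one share. Up to factors polynomial in $t$ and the field size, $N$ traces in total, $N_a$ of them attack traces, identify one of $M$ keys if and only if, for some $r$ with $r^t\ge(\log M)/N_a$, a fraction $r$ of the variance of a bit or parity of the share can be explained from $Nr^{t-1}$ traces with known masks and order $N$ unlabeled traces. Necessity holds for every balanced target, and also for shares that leak differently. Sufficiency requires identical share channels and a target whose key hypotheses have maximal correlation bounded away from one. Both directions are reductions between arbitrary algorithms and lose nothing exponential in $t$. They count traces and are not computationally efficient.

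**Keywords:** Side-Channel Analysis · Masking · PAC Learning · Profiling Complexity · XOR Lemma.

## 1 Introduction

Masking splits a sensitive value into $t$ random shares, so that side-channel analysis (SCA) must combine information about all of them [2]. An evaluator often has *open* traces, whose shares are known. An adversary has *closed* traces. In a profiled attack these are labeled by the unmasked value only, and in a non-profiled attack even that label depends on a key guess. Interpreting an evaluation requires a rate of exchange between the two kinds of data.

Nouraniboosjin and Ganji [1] formulate key recovery as a Probably Approximately Correct (PAC) problem with a profiling budget $N_p$ and an attack budget $N_a$. They derive sufficient conditions for two kernel attacks and test them on masked AES. Their bounds depend on the score gaps of the chosen attack. They do not say what every attack needs, or how the masking order enters.

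The theory of masking answers the latter question when the leakage is known. The attack budget is then governed by the product of the information carried by the shares [2–6]. Profiling has been bounded separately, for particular families of models [7]. Profiling with unknown masks has been approached through mixture models [8] and scheme-aware networks [9]. The experiments in [9] show an initial training plateau that lengthens quickly with the masking order. To our knowledge, no result gives matching bounds on both budgets for masked devices from a general leakage class.

Related statistical results concern special families. Likelihood-free testing has a two-budget trade-off, which is known for regular nonparametric classes and $\ell_p$ bodies [10, 11]. In spiked tensor estimation with independent coordinates and Gaussian noise, the limiting performance is described by a scalar problem whose signal-to-noise ratio is proportional to the $(t-1)$-st power of the achieved overlap [12]. Our criterion has the same shape. It holds at finite sample sizes and for arbitrary leakage, including leakage whose structure is visible in unlabeled traces.

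**Learning-curve formulation.** Suppose a model explains a fraction $r$ of the variance of each share. The label of a closed trace, combined with predictions for $t-1$ shares, gives a label of reliability $r^{t-1}$ for the last share. This suggests that $N$ closed traces can sustain quality $r$ when

$$
Nr^{t-1}\ \text{open traces suffice to learn one share to quality } r. \tag{1}
$$

The argument is circular, since the adversary starts without a model. It also says nothing about attacks that never model the shares. We prove that (1) is nevertheless the correct criterion.

**Our approach.** Both reductions pass through a tensor that predicts the parity of many share bits from unlabeled traces. We obtain it by duality from Ingster's second-moment calculation [13]. The link between overlap moments and such tensors is familiar from low-degree lower bounds [14, 15]. We then contract the tensor one factor at a time, as in Levin's proof of the XOR lemma [16] and in conversions of tests into learners [17]. A regularized contraction needs only order $1/r$ labels per factor and almost preserves $r$. A martingale argument shows that the tensor survives the restriction to shares that occur together in real traces.

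**Our contributions.** We assume independently leaking shares throughout; see Table 1 for a summary.

- Every attack with closed traces yields a share learner that meets (1), up to polynomial factors in $t$ and the field size (Theorem 1).
- For identical share channels and key hypotheses that are not perfectly correlated, every such learner yields an attack (Theorem 2). This characterizes both budgets for every class of channels (Corollary 1).
- Under the same assumptions, an attack on $t$ shares extends to every multiple of $t$ with the same ratio of total traces to attack traces, up to polynomial factors (Corollary 2).

## 2 Background

**Notation.** Logarithms are natural, and $C,c,C_0,C_1,\ldots$ are positive absolute constants. We give $\mathbb R^L$ the inner product $\langle u,v\rangle=L^{-1}\sum_a u_av_a$. The vector $\delta_a$ is $L$ times the $a$-th coordinate vector, so $\langle u,\delta_a\rangle=u_a$. We write $vv^\top$ for the operator $\langle v,\cdot\rangle v$, so the average of $\delta_a\delta_a^\top$ is $I$. For $A\succeq0$, put $\|v\|_A^2=\langle v,Av\rangle$. The factors of a tensor product are called *legs*.

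### 2.1 Masked Devices and Key Recovery

Let $G=\mathbb F_2^b$ and $t\ge2$. The target is $Y=c_{k^\star}(P)\in G$, where $P$ is a random public input and $k^\star$ is uniform among $M\ge2$ keys. Each $c_k(P)$ is assumed uniform.

A *device* is a tuple $(W_1,\ldots,W_t)$ of channels from $G$ to any measurable space. An execution draws uniform shares with $s_1\oplus\cdots\oplus s_t=Y$. It emits the trace $(x_1,\ldots,x_t)$, with $x_i\sim W_i(\cdot\mid s_i)$ independently. Executions are independent. The shares are *identical* if $W_1=\cdots=W_t$.

An *attack* is any randomized function of $N_p\ge0$ traces labeled by $Y$ and $N_a\ge1$ traces labeled by $P$. It *breaks* a device if it returns $k^\star$ with probability at least $0.99$.

The letter $\chi$ ranges over the nontrivial characters $G\to\{\pm1\}$. With $w(y)=(\chi(y))_\chi$, the maximal correlation between key hypotheses is

$$
\omega=\max_{k\ne k'}\big\|\mathbb E[w(c_k(P))\,w(c_{k'}(P))^\top]\big\|_{\rm op}.
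$$

Vectors indexed by characters carry the usual Euclidean norm. One output bit of the AES S-box has $\omega=1/8$, and a pairwise independent target has $\omega=0$.

### 2.2 PAC Learning of a Share

A *learner* with pool size $m$ sees $m$ unlabeled traces, arranged as an $m\times t$ array $(x_{a,i})$. Given $N\le m$ and $\rho>0$, it makes one *run* for each $\chi$ and each $r\in(0,1]$ such that $r^t$ is a power of $1/2$ and $r^t\ge\rho$.

Run $(\chi,r)$ also receives the bits $\chi(s_{a,i})$ of $\lfloor Nr^{t-1}\rfloor$ uniformly chosen rows. It returns predictions $\psi_{a,i}\in\mathbb R$. Their *quality* is the explained variance

$$
q=1-\frac1{tm}\sum_{a,i}\big(\chi(s_{a,i})-\psi_{a,i}\big)^2 .
$$

**Definition 1.** A learner is *$(N,\rho)$-good* on a device if, with probability at least $0.9$, some run $(\chi,r)$ has $q\ge r$.

Goodness is preserved when $N$ increases or $\rho$ decreases. The open rows contribute at most $(N/m)r$ to $q$. Hence memorizing labels is of no use when $m$ is a large multiple of $N$.

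## 3 Kernels from Parity Predictors

### 3.1 Duality and Moments

**Lemma 1.** *Let $\phi_j$ be finitely many maps from a finite set $\mathcal C$ to Euclidean spaces, and let $\pi_j>0$ satisfy $\sum_j\pi_j\le1$. Suppose $\sum_j\|\mathbb E_\sigma\phi_j\|^2\ge1$ for every distribution $\sigma$ on $\mathcal C$. Then there are unit vectors $h_j$ such that each $s\in\mathcal C$ has $\langle h_j,\phi_j(s)\rangle^2\ge\pi_j$ for some $j$.*

*Proof.* Let $v=(v_j)$ be the point of least norm in the convex hull of the vectors $(\phi_j(s))_j$. For every $s$,

$$
\sum_j\langle v_j,\phi_j(s)\rangle\ge\|v\|^2\ge\|v\|\ge\sum_j\sqrt{\pi_j}\,\|v_j\|.
$$

Take $h_j=v_j/\|v_j\|$ whenever $v_j\ne0$. ∎

**Lemma 2.** *Let $|Q|\le1$, $u\ge8$, and $\mathbb Ee^{N_1|Q|}\ge e^u$. Then $\sum_\ell(e^2N_1/\ell)^\ell\,\mathbb EQ^\ell\ge2$, where $\ell$ ranges over the powers of two in $(u/4,N_1]$.*

*Proof.* If $z=N_1|Q|>u/2$, one such $\ell$ lies in $(z/2,z]$, and $e^z\le(e^2z/\ell)^\ell$. Every $\ell$ in the sum is even. The sum is therefore at least $e^u-e^{u/2}$. ∎

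### 3.2 Extracting the Kernels

**Lemma 3 (Regularized contraction).** *Let $0<\varepsilon\le1/10$, $r>0$, and $\lambda=\varepsilon r$. Let $h$ be a unit tensor with $d$ legs such that*

$$
\Big\langle h,\bigotimes_{j=1}^d(v_jv_j^\top+\lambda I)\,h\Big\rangle\ge r^d.
$$

*Let $\hat v_j=v_j+\xi_j$ be independent, with $\mathbb E\xi_j\xi_j^\top\preceq(\varepsilon^2r/100)I$. There are operators $A_j\succeq0$ of trace one, computed from $h,\lambda,\hat v_1,\ldots,\hat v_{j-1}$, such that with probability at least $0.98$,*

$$
\gamma:=\frac1d\sum_j\|\hat v_j\|_{A_j}^2\ge(1-3\varepsilon)r,
\qquad
\frac1d\sum_j\|\xi_j\|_{A_j}^2\le\varepsilon^2r. \tag{2}
$$

*Proof.* Put $\Sigma_j=\hat v_j\hat v_j^\top+2\lambda I$, and replace the factors $v_jv_j^\top+\lambda I$ by $\Sigma_j$ in order. As a function of the $j$-th factor, the form equals $\operatorname{tr}(B\,\cdot)$ for some nonzero $B\succeq0$ independent of $\xi_j$. The triangle and Cauchy–Schwarz inequalities give

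$$
\|v_j\|_B^2+\lambda\operatorname{tr}B\le\operatorname{tr}(B\Sigma_j)(1+V_j),
\qquad V_j=\frac{\|\xi_j\|_B^2}{\lambda\operatorname{tr}B}.
$$

Since $\mathbb EV_j\le\varepsilon/100$, we have $\sum_jV_j\le\varepsilon d$ with probability at least $0.99$. On this event, $\langle h,\bigotimes_j\Sigma_j\,h\rangle\ge(e^{-\varepsilon}r)^d$.

Define $B_j\succeq0$ by

$$
\operatorname{tr}(B_j\Sigma)=\langle h,(\Sigma_1\otimes\cdots\otimes\Sigma_{j-1}\otimes\Sigma\otimes I\otimes\cdots\otimes I)h\rangle,
$$

and set $A_j=B_j/\operatorname{tr}B_j$. The product $\prod_j\operatorname{tr}(A_j\Sigma_j)$ telescopes to $\langle h,\bigotimes_j\Sigma_j\,h\rangle$. The arithmetic–geometric mean inequality yields $\gamma+2\lambda\ge e^{-\varepsilon}r$, which proves the first bound. The second follows from Markov's inequality, because $A_j$ is independent of $\xi_j$. ∎

The vector $A_j\hat v_j$ is the empirical maximum mean discrepancy witness [18] of the kernel $A_j$. It is the predictor in both reductions.

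## 4 From Key Recovery to Share Learning

**Theorem 1 (Necessity).** *Fix an attack with budgets $(N_p,N_a)$, and put*

$$
N=C_0t^32^b(N_p+N_a),\qquad \rho=\frac{\log M}{3000\cdot2^bN_a}.
$$

*For every $m\ge N$, there is a learner with pool size $m$ that is $(N,\rho)$-good on every device the attack breaks. The shares need not be identical, and $\omega$ is unrestricted.*

*Proof.* Write $N_0=N_p+N_a$.

*Simulation.* Given a pool $x$ with share array $s$, a *virtual trace* picks $\alpha\in[m]^t$ uniformly. It consists of the entries $x_{\alpha_i,i}$ and has label $Y=\bigoplus_is_{\alpha_i,i}$. Draw a uniform key, $2N_p$ virtual profiling traces, and $2N_a$ virtual attack traces. For the latter, draw $P$ conditionally on $c_{k^\star}(P)=Y$.

Keep a trace if it shares no entry with a trace kept earlier. Stop the two phases at $N_p$ and $N_a$ kept traces, and run the attack. Each draw is rejected with probability at most $tN_0/m$. By Markov's inequality, a phase runs short with probability at most $2tN_0/m\le0.005$.

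Let $\mathcal C_x$ be the set of arrays $s$ for which this simulation succeeds with probability at least $3/4$. The learner can compute $\mathcal C_x$ from $x$. If the pool comes from a broken device, the kept traces have the true distribution, so the total failure probability is at most $0.02$. The true $s$ therefore belongs to $\mathcal C_x$ with probability at least $0.92$.

*Overlap.* Fix $x$ and a distribution $\sigma$ on $\mathcal C_x$. Draw $s\sim\sigma$, followed by $n$ pairs $(\alpha,Y)$. Let $F_n$ be the Kullback–Leibler divergence of these pairs from the uniform distribution. By exchangeability and convexity, the increments $F_{n+1}-F_n$ are nonnegative and nondecreasing.

Compare the simulation with the experiment in which the attack inputs $P$ are independent of everything else. Their divergence is $F_{2N_0}-F_{2N_p}$, and the second experiment succeeds with probability at most $1/M$. Data processing gives

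$$
F_{2N_0}-F_{2N_p}\ge \mathrm{KL}\big(\mathrm{Ber}(3/4)\,\|\,\mathrm{Ber}(1/M)\big)\ge0.18\log M.
$$

All later increments are thus at least $0.09(\log M)/N_a$, and

$$
F_{300N_0}\ge u:=24N_0(\log M)/N_a\ge8.
$$

For independent $s,s'\sim\sigma$, put $Q_\chi=\prod_i\langle\chi(s_{\cdot,i}),\chi(s'_{\cdot,i})\rangle$. The densities of one pair $(\alpha,Y)$ under $s$ and $s'$ have inner product $1+\sum_\chi Q_\chi$. Jensen's inequality g$$
e^{F_n}\le\mathbb E\Big(1+\sum_\chi Q_\chi\Big)^n\le\frac1{2^b-1}\sum_\chi\mathbb Ee^{n2^b|Q_\chi|}.
$$

Hence Lemma 2 applies with $N_1=300\cdot2^bN_0$ and a uniformly random $\chi$.

Let $\Gamma_{\chi,\ell}(s)=\bigotimes_i\chi(s_{\cdot,i})^{\otimes\ell}$, so that $\|\mathbb E_\sigma\Gamma_{\chi,\ell}\|^2=\mathbb EQ_\chi^\ell$. Apply Lemma 1 to the maps $(2^b-1)^{-1/2}(e^2N_1/\ell)^{\ell/2}\Gamma_{\chi,\ell}$, with weights $2^{-\ell}/(2^b-1)$. We obtain unit tensors $h_{\chi,\ell}$, depending only on $x$, such that each $s\in\mathcal C_x$ has some $(\chi,\ell)$ with

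$$
\langle h_{\chi,\ell},\Gamma_{\chi,\ell}(s)\rangle^2\ge r_\ell^{t\ell},
\qquad r_\ell^t:=\frac{\ell}{15N_1}. \tag{3}
$$

*Learning.* Assign $(\chi,\ell)$ to the run $(\chi,r)$ with $r_\ell^t/4<r^t\le r_\ell^t/2$. This assignment is injective, and $\ell>u/4$ implies $r^t\ge\rho$.

Set $\varepsilon=1/(10t)$. For each of the $t\ell$ legs, estimate its vector $v=\chi(s_{\cdot,i})$ by averaging $v_a\delta_a$ over $\lceil100/(\varepsilon^2r_\ell)\rceil$ independent uniform rows $a$. The number of draws is at most $Ct^3\ell/r_\ell\le Nr^{t-1}$, so they can be simulated from the open rows of the run. When (3) holds, Lemma 3 applies with parameter $r_\ell$.

Since $A_j^2\preceq A_j$, the quality of $A_j\hat v_j$ on its column is

$$
2\langle A_j\hat v_j,v_j\rangle-\|A_j\hat v_j\|^2\ge(1-\varepsilon)\|\hat v_j\|_{A_j}^2-\varepsilon^{-1}\|\xi_j\|_{A_j}^2.
$$

For each column, output the average of its $\ell$ predictors. Concavity and (2) give $q\ge(1-5\varepsilon)r_\ell\ge2^{-1/t}r_\ell\ge r$. The total failure probability is at most $0.08+0.02$. ∎

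## 5 From Share Learning to Key Recovery

**Theorem 2 (Sufficiency).** *Assume $\omega<1$. There is an integer $K$, polynomial in $t$, $2^b$, and $1/(1-\omega)$, with the following property. Let $N\rho\ge\log M$, and fix a learner with pool size $m\ge KN$. If*

$$
N_a\ge K(\log M)/\rho\qquad\text{and}\qquad N_p+N_a\ge Km,
$$

*then one attack breaks every device with identical shares on which the learner is $(N,\rho)$-good. The case $N_p=0$ is included.*

The proof occupies Sections 5.1–5.4. We construct an attack that succeeds with probability at least $0.79$ from $m$ traces, provided that

$$
n_a=\big\lceil C_1tb2^b(1-\omega)^{-2}(\log M)/\rho\big\rceil
$$

of them are attack traces. A majority vote over constantly many repetitions then proves the theorem. After enlarging $N$ by a polynomial factor, we may assume $N\ge n_a$ and $N\rho\ge10\cdot2^b$.

List the $L=tm$ entries of the pool in random order as $x$, with share values $s$. The entries are independent and identically distributed. Therefore, **given $(x,s)$, their actual arrangement into traces is uniformly random.**

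### 5.1 From the Learner to a Parity Predictor

For a run $(\chi,r)$, put $p=\rho/(100\cdot2^br^t)$ and $u=tNr^t$. Let $\mathcal C_{\chi,r}\subseteq\{\pm1\}^L$ contain the vectors $S$ for which the run, with true bits $S$, reaches quality $r$ with probability at least $p$. This probability is over the arrangement of the list, the open rows, and the learner's coins. The set depends only on $x$.

The numbers $p$ sum to at most $0.02$. Thus, with probability at least $0.88$, some run has $\chi(s)\in\mathcal C_{\chi,r}$.

Let $S,S'$ be independent draws from any distribution $\sigma$ on $\mathcal C_{\chi,r}$, and put $R=\langle S,S'\rangle$. We claim that

$$
\mathbb Ee^{N_1|R|^t}\ge e^u,\qquad N_1:=32tN. \tag{4}
$$

Fix the randomness of the run, and let $O$ be its set of open entries. The output $\psi$ depends on $S$ only through $S_O$. For $z\in\{\pm1\}^O$, let $E_z$ be the set of $S$ with $S_O=z$ on which the run succeeds. On $E_z$, we have $\langle\psi/\|\psi\|,S\rangle^2\ge q\ge r$. For even $\nu$, it follows that

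$$
\mathbb E[R^\nu\mathbf 1_{E_z}(S)\mathbf 1_{E_z}(S')]=\|\mathbb E[\mathbf 1_{E_z}S^{\otimes\nu}]\|^2\ge r^\nu\sigma(E_z)^2.
$$

Sum over $z$, use Cauchy–Schwarz, and average over the run. The set $O$ is uniform, so $\Pr[S_O=S'_O\mid S,S']\le((1+R)/2)^{|O|}$. We obtain

$$
\mathbb E[R^\nu(1+R)^{|O|}]\ge p^2r^\nu.
$$

Put $y=|R|/r$, and choose $\nu\in[tu,2tu]$. Then $|O||R|\le uy\le u(1+y^t)$. The inequality $\log y^t\le e^2y^t-3$ also gives $\nu\log y\le2e^2uy^t-3u$. Hence $\mathbb Ee^{16uy^t}\ge p^2e^{2u}$. Our assumption on $N\rho$ implies $u\ge2\log(1/p)$, and (4) follows.

We next remove repeated indices. Let $d=t\ell$ for a level $\ell$ of Lemma 2. Let $H_d(R)$ be the average of $\prod_{a\in J}S_aS'_a$ over sets $J$ of size $d$. These are the Krawtchouk polynomials, and they satisfy

$$
RH_j=(1-j/L)H_{j+1}+(j/L)H_{j-1}.
$$

The zeros $\pm\zeta_i$ of $H_d$ are thus the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and entries in $[0,\sqrt{d/L}]$. Consequently,

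$$
H_d(R)=\prod_{i\le d/2}\frac{R^2-\zeta_i^2}{1-\zeta_i^2},\qquad \zeta_i^2\le4d/L.
$$

We may assume $L\ge1000t^2N_1$. If $R^2\ge8td/L$, then $H_d(R)\ge2^{-\ell}R^d$. Otherwise, both $R^d$ and $|H_d(R)|$ are at most $(16td/L)^{d/2}$. Since $t\ge2$, both cases give

$$
H_d(R)\ge2^{-\ell}R^d-2(16t^2\ell/L)^\ell.
$$

Lemma 2, applied to $Q=R^t$, now yields

$$
\sum_\ell(2e^2N_1/\ell)^\ell\,\mathbb EH_{t\ell}(R)\ge2-2\sum_\ell(32e^2t^2N_1/L)^\ell\ge1.
$$

Call a tensor *off-diagonal* if it vanishes whenever two indices coincide. The mean of the off-diagonal part of $S^{\otimes d}$ has squared norm $\mathbb EH_d(R)\prod_{i<d}(1-i/L)$, and

$$
\prod_{i<d}(1-i/L)\ge e^{-d^2/L}\ge e^{-\ell}. \tag{5}
$$

Apply Lemma 1 to these off-diagonal parts, scaled by $(2e^3N_1/\ell)^{\ell/2}$, with weights $2^{-\ell}$. It gives off-diagonal unit tensors $h_{\chi,r,\ell}$ computed from $x$. With probability at least $0.88$, one of them satisfies

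$$
\langle h_{\chi,r,\ell},\chi(s)^{\otimes t\ell}\rangle^2\ge\rho_\ell^\ell,
\qquad \rho_\ell:=\frac{\ell}{81N_1}. \tag{6}
$$

### 5.2 Restriction to Disjoint Blocks

The adversary sees a parity only for entries of the same trace. We therefore give each leg its own block of entries.

**Lemma 4.** *Let $h$ be a nonzero off-diagonal tensor with $d$ legs in $\mathbb R^L$, and let $S\in\{\pm1\}^L$. Assume $\lambda n\ge16$ and $dn\le L/4$. Draw $d$ disjoint blocks of $n$ indices uniformly, and let $z_j$ be the average of $S_a\delta_a$ over block $j$. Define*

$$
\Phi(z_1,\ldots,z_d)=\Big\langle h,\bigotimes_j(z_jz_j^\top+\lambda I)\,h\Big\rangle.
$$

*Then*

$$
\mathbb E\sqrt{\frac{\Phi(S,\ldots,S)}{\Phi(z_1,\ldots,z_d)}}\le\exp\Big(\frac{8d^2n}L+\frac{16d}{\lambda n}\Big).
$$

*Proof.* Write $\Phi=\|f\|^2$, where $f$ is an orthogonal sum over sets $J$ of *free* legs. Its $J$-component is $\lambda^{|J|/2}h$, contracted with $z_l$ on each leg $l\notin J$. Let $f_{a,l}$ denote the derivative of $f$ in $z_l$ along $\delta_a$.

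Reveal the blocks in order, one index at a time. Let $V$ be the set of unused indices, and let $v$ be the average of $S_a\delta_a$ over $V$. Give every leg the conditional expectation of its final vector. Thus future legs carry $v$, and initially all legs carry $S$.

Suppose the current leg is $j$, with vector $z$ and $i$ indices already revealed. Draw the next index $a\in V$, and put $\eta=1/(|V|-1)\le2/L$. The current and future legs change by

$$
z\mapsto z+\kappa(S_a\delta_a-v),\qquad v\mapsto(1+\eta)v-\eta S_a\delta_a,
$$

where $\kappa=(1-(n-i-1)\eta)/n\in[0,1/n]$. Call the new value $f'$.

Let $f^\circ$ have current leg $z$ and future legs $(1+\eta)v$. Its norm is at least that of the old $f$. Let $\tilde f$ differ from $f^\circ$ by having current leg $z-\kappa v$. Terms containing two copies of $\delta_a$ vanish, so $f'=f^\circ+\Delta_1+\Delta_2$ with

$$
\Delta_1=\kappa\big(S_af^\circ_{a,j}-\mathbb E_aS_af^\circ_{a,j}\big),
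\qquad
\Delta_2=-\eta S_a\sum_{l>j}\tilde f_{a,l}.
$$

The components of $f^\circ$ with leg $j$ free have squared norm $\beta=(\lambda/L)\sum_a\|f^\circ_{a,j}\|^2>0$. They do not depend on $z$. Since $|V|\ge L/2$,

$$
\min\{\|f^\circ\|^2,\|f^\circ+\Delta_1\|^2\}\ge\beta,\qquad
\mathbb E\|\Delta_1\|^2\le\frac{2\beta}{\lambda n^2},\qquad
\|\tilde f\|\le2\|f^\circ\|.
$$

Next, put $\mu_a=(\lambda/L)\sum_{l>j}\|\tilde f_{a,l}\|^2$. This is the squared norm of the coordinates of $\tilde f$ in which a future leg is free and has index $a$. Because $h$ is off-diagonal, these coordinates are counted once and are unchanged in $f'$. Hence $\mu_a\le\|f'\|^2$ and $\sum_a\mu_a\le d\|\tilde f\|^2$. Cauchy–Schwarz gives $\|\Delta_2\|^2\le\eta^2dL\mu_a/\lambda\le\mu_a/16$. Therefore,

$$
\|\Delta_2\|\le\tfrac14\|f'\|,\qquad \mathbb E\|\Delta_2\|^2\le\frac d{2L}\|f^\circ\|^2.
$$

Moreover, $(1+\eta)\mathbb E_aS_a\tilde f_{a,l}$ is an orthogonal projection of $\tilde f$. Thus $\|\mathbb E\Delta_2\|\le(4d/L)\|f^\circ\|$.

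The pointwise bound on $\Delta_2$ implies $\|f'\|\ge\frac45\sqrt\beta$ and $\|f^\circ\|\le\frac54\|f'\|+\|\Delta_1\|$. It follows that

$$
\frac{\|\Delta_1+\Delta_2\|}{\min\{\|f^\circ\|,\|f'\|\}}\le2\Big(\frac{\|\Delta_1\|}{\sqrt\beta}+\frac{\|\Delta_2\|}{\|f^\circ\|}\Big).
$$

Let $y=\|f'\|/\|f^\circ\|$. Since $\mathbb E\Delta_1=0$, we have $\mathbb Ey\ge1-4d/L$. The identity $1/y=2-y+(y-1)^2/y$ now gives

$$
\mathbb E\frac1y\le1+\frac{8d}L+\frac{16}{\lambda n^2}.
$$

Multiplying these conditional bounds over the $dn$ steps proves the lemma. ∎

### 5.3 Predicting the Unmasked Value

Let $N_2$ be the least power of two above $C_2t^4N$. We may assume $m\ge4tN_2$. Let $\tau\in[2t,4t)$ be a power of two. Among the first $N_2$ traces, every $\tau$-th is used for *training*, and the others are *held out*. For level $\ell$, divide these traces into $\ell$ consecutive groups of size $n=N_2/\ell$.

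Suppose $h=h_{\chi,r,\ell}$ satisfies (6), and write $S=\chi(s)$. Give leg $(g,i)$ the block formed by the $i$-th entries of group $g$. Set

$$
r_*=10^{-6}e^{-20}\rho_\ell,\qquad \lambda=r_*/(20t^2).
$$

For large $C_2$, we have $\lambda n\ge16t$. Also, $(t\ell)^2n/L\le\ell$. Lemma 4 and Markov's inequality show that, with probability at least $0.99$,

$$
\Phi\big((z_{g,i})_{g,i}\big)\ge10^{-4}e^{-18\ell}\rho_\ell^\ell. \tag{7}
$$

Let $D_{g,i}$ be the average of $\delta_a\delta_a^\top$ over block $(g,i)$, and put $T_g=\bigotimes_i(D_{g,i}+I/t)$. The adversary knows these operators. Since $z_{g,i}z_{g,i}^\top\preceq D_{g,i}$ and $(1+t\lambda)^t-1\le r_*/10$,

$$
\bigotimes_i(z_{g,i}z_{g,i}^\top+\lambda I)\preceq\bigotimes_iz_{g,i}z_{g,i}^\top+\frac{r_*}{10}T_g. \tag{8}
$$

Expanding the product and using (5) gives $\mathbb E\langle h,\bigotimes_gT_g\,h\rangle\le e^\ell(1+1/t)^{t\ell}$. This form is therefore at most $100e^{2\ell}$ with probability at least $0.99$.

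On these two events, (7) and (8) verify the tensor hypothesis of Lemma 3 with $\ell$ legs, $\varepsilon=1/10$, and parameter $r_*$. The tensor is $\bigotimes_gT_g^{1/2}h$, normalized, and the vectors are $v_g=T_g^{-1/2}\bigotimes_iz_{g,i}$.

It remains to estimate these vectors from closed traces. For a trace $\alpha=(a_1,\ldots,a_t)$ in group $g$, put $\varphi(\alpha)=T_g^{-1/2}\bigotimes_i\delta_{a_i}$. Its label satisfies $\chi(Y)=\prod_iS_{a_i}$. Let $\hat v_g$ and $\hat v'_g$ be the averages of $\chi(Y)\varphi(\alpha)$ over the training and held-out traces of the group.

Given the blocks, the groups are independent uniform matchings. One trace has

$$
\mathbb E[\chi(Y)\varphi(\alpha)]=v_g,\qquad \mathbb E[\varphi(\alpha)\varphi(\alpha)^\top]\preceq I.
$$

Let $F=\sum_{J\subseteq[t]}F_J$ be the orthogonal Hoeffding decomposition of a function on the product of the blocks. Its covariance at two distinct traces of a matching is

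$$
\sum_{J\ne\emptyset}\Big(\frac{-1}{n-1}\Big)^{|J|}\mathbb EF_J^2\le\frac{\mathbb EF^2}{n-1}.
$$

Both estimators thus have covariance at most $(2\tau/n)I\preceq10^{-4}r_*I$.

Apply Lemma 3 to $(\hat v_g)$, and define the predictor $\Psi(\alpha)=\langle A_g\hat v_g,\varphi(\alpha)\rangle$. With probability at least $0.98$, (2) holds and $\gamma\ge0.7r_*$.

The operator $A_g$ is independent of the matching in group $g$. Hence, with probability at least $0.99$, the average of $\|\hat v'_g-v_g\|_{A_g}^2$ is at most $r_*/100$. Cauchy–Schwarz then shows that the average of $\langle A_g\hat v_g,\hat v'_g\rangle$ is at least $\gamma-0.2\sqrt{\gamma r_*}\ge\gamma/2$.

Given the training traces, a held-out trace has density at most $(1-1/\tau)^{-t}\le2$ with respect to the uniform law on the product of its blocks. Its conditional mean of $\Psi^2$ is therefore at most $2\|\hat v_g\|_{A_g}^2$. One more use of Markov's inequality gives

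$$
\operatorname{avg}\Psi\chi(Y)\ge\gamma/2,\qquad
\operatorname{avg}\Psi^2\le200\gamma,\qquad
\gamma\ge\frac{c\,\ell}{tN}, \tag{9}
$$

where the averages are over all held-out traces. Given (6), the total failure probability in this subsection is at most $0.06$.

### 5.4 Candidate-Key Scores

Place $n_a$ attack traces, called *test traces*, at uniformly random held-out positions. Construct a predictor for each $(\chi,r,\ell)$ and each guess of the key, using the guess to label any training traces that are attack traces. For a predictor $\Psi$, define

$$
Z_\Psi(k)=\frac{\big\|\sum_{\rm test}\Psi\,w(c_k(P))\big\|}{\big(\sum_{\rm test}\Psi^2\big)^{1/2}},
\qquad \theta_\Psi=\frac{4\ell}{N\rho}\ge2,
$$

with $0/0=0$.

With probability at least $0.82$, some predictor built under the correct guess satisfies (9). The test traces are a uniform sample of the held-out traces. By Chebyshev's and Markov's inequalities, outside a further event of probability $0.02$, their averages of $\Psi\chi(Y)$ and $\Psi^2$ are at least $\gamma/4$ and at most $2\cdot10^4\gamma$, respectively. For this predictor,

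$$
Z_\Psi(k^\star)^2\ge c\,n_a\rho\,\theta_\Psi/t. \tag{10}
$$

Now condition on everything except the public inputs of the test traces, including their values of $Y$. These inputs remain independent. For a wrong key, $\mathbb E[w(c_k(P))\mid Y]$ is the image of $w(Y)$ under a fixed matrix of norm at most $\omega$.

At each level there are at most $2^bM\theta_\Psi$ predictors, so $\sum_\Psi\theta_\Psi^{-2}\le2^bM$. Put

$$
\epsilon_\Psi^2=2^{b+1}\log(200\cdot4^bM^2\theta_\Psi^2).
$$

Apply Hoeffding's inequality to each character and take a union bound. With probability at least $0.99$, all predictors and all wrong keys satisfy

$$
Z_\Psi(k)\le\omega Z_\Psi(k^\star)+\epsilon_\Psi. \tag{11}
$$

The attack ranks keys by

$$
\mathrm{Score}(k)=\max_\Psi\Big\{Z_\Psi(k)-\frac{\epsilon_\Psi}{1-\omega}\Big\}.
$$

Since $\epsilon_\Psi^2\le Cb2^b\theta_\Psi\log M$, (10) makes $\mathrm{Score}(k^\star)$ positive for large $C_1$. By (11), every wrong key has score at most $\omega\,\mathrm{Score}(k^\star)$. The correct key has rank one with probability at least $0.79$, which proves Theorem 2. ∎

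### 5.5 Trace Complexity

Assume $\omega<1$, and enlarge $K$ so that $K\ge\max\{C_0t^3,3000\}\,2^b$. Fix any class of devices with identical shares. Let $N^*(\rho)$ be the least integer $N\ge(\log M)/\rho$ for which one learner with pool size $KN$ is $(N,\rho)$-good throughout the class. If there is no such integer, set $N^*(\rho)=\infty$.

**Corollary 1 (Both budgets).** *For one attack to break the whole class, it is necessary that*

$$
N_p+N_a\ge K^{-1}N^*\Big(\frac{\log M}{KN_a}\Big),
$$

*and it is sufficient that*

$$
N_p+N_a\ge K^2N^*\Big(\frac{K\log M}{N_a}\Big).
$$

*Proof.* For necessity, use Theorem 1 with $m=K^2(N_p+N_a)$, together with the monotonicity of goodness. Sufficiency is Theorem 2. ∎

**Corollary 2 (Raising the masking order).** *Assume $\omega<1$. Suppose an attack with budgets $(N_p,N_a)$ breaks a class of devices with $t\ge2$ identical shares, and let $\rho$ be as in Theorem 1. For each integer $j\ge1$, the devices with $jt$ shares and the same channels are broken with*

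$$
O(\rho^{-j}\log M)\ \text{attack traces and}\ O\big(\rho^{1-j}(N_p+N_a)\big)\ \text{traces in total}.
$$

*The hidden factors are polynomial in $jt$, $2^b$, and $1/(1-\omega)$.*

*Proof.* Take the learner of Theorem 1, with $N$ enlarged to $K(N_p+N_a)$. Split each trace with $jt$ shares into $j$ rows of $t$ entries. If $r^t\ge\rho$, then $r^{jt}\ge\rho^j$ and $N\rho^{1-j}r^{jt-1}\ge Nr^{t-1}$. There are thus enough open traces to simulate the uniformly chosen open rows of every run. The resulting learner is $(N\rho^{1-j},\rho^j)$-good for $jt$ shares, and Theorem 2 applies. ∎

## 6 Discussion

### 6.1 Interpretation of the Criterion

Suppose an evaluator reaches quality $r$ from $n$ open traces. Guessing the $tn$ labels and checking each guess would suggest order $tn/r^t$ closed traces. Theorem 2 gives order $n/r^{t-1}$, provided that this covers the unlabeled pool and the attack budget. Theorem 1 shows that no further saving is possible, beyond polynomial factors in $t$ and the field size, once the learner and $r$ are chosen optimally.

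Consider a learning curve that rises linearly. Specifically, suppose quality $r\le r_0$ costs $n_0r/r_0$ open traces, and no higher quality is attainable. Condition (1) becomes $N\ge n_0r^{2-t}/r_0$. For $t\ge2$, its right side is smallest at $r=r_0$. A rough model is then no cheaper than the best one, and the threshold is $n_0/r_0^{t-1}$. This differs from the product trade-off between the two sample sizes in [10]. It is a statistical counterpart of the plateau in [9], although it makes no statement about gradient descent.

### 6.2 Scope of the Bounds

The tensors can be exponentially large, and we have not optimized or experimentally evaluated the constants. The model covers one encoding with independent share leakage. It excludes glitches and the joint use of several intermediates. For shares that leak differently, we prove necessity only.

The condition $\omega<1$ excludes a full bijective S-box output. Theorem 1 still applies to that target. Sufficiency cannot hold there as stated, because a non-profiled attack cannot distinguish a change of key from a relabeling of an arbitrary channel [19].

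Finally, a security claim based on Theorem 1 must exclude every share learner. The failure of one trained model is not such a claim.

## References

1. Nouraniboosjin, S., Ganji, F.: How many traces suffice? PAC guarantees for profiled and non-profiled side-channel analysis. Cryptology ePrint Archive, Paper 2026/1770 (2026)
2. Chari, S., Jutla, C.S., Rao, J.R., Rohatgi, P.: Towards sound approaches to counteract power-analysis attacks. CRYPTO (1999)
3. Duc, A., Faust, S., Standaert, F.X.: Making masking security proofs concrete. EUROCRYPT (2015)
4. de Chérisey, E., Guilley, S., Rioul, O., Piantanida, P.: Best information is most successful. IACR TCHES (2019)
5. Ito, A., Ueno, R., Homma, N.: On the success rate of side-channel attacks on masked implementations. ACM CCS (2022)
6. Béguinot, J., et al.: Removing the field size loss from Duc et al.'s conjectured bound for masked encodings. COSADE (2023)
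7. Masure, L., Cassiers, G., Hendrickx, J., Standaert, F.X.: Information bounds and convergence rates for side-channel security evaluators. IACR TCHES (2023)
8. Lemke-Rust, K., Paar, C.: Gaussian mixture models for higher-order side channel analysis. CHES (2007)
9. Masure, L., Cristiani, V., Lecomte, M., Standaert, F.X.: Don't learn what you already know: Scheme-aware modeling for profiling side-channel analysis against masking. IACR TCHES (2023)
10. Gerber, P.R., Polyanskiy, Y.: Likelihood-free hypothesis testing. arXiv:2211.01126 (2022)
11. Jia, Z., Polyanskiy, Y.: Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734 (2025)
12. Lesieur, T., Miolane, L., Lelarge, M., Krzakala, F., Zdeborová, L.: Statistical and computational phase transitions in spiked tensor estimation. ISIT (2017)
13. Ingster, Y.I., Suslina, I.A.: Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer (2003)
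14. Brennan, M., Bresler, G., Hopkins, S.B., Li, J., Schramm, T.: Statistical query algorithms and low-degree tests are almost equivalent. COLT (2021)
15. Tsirkas, K., Wang, L., Zadik, I.: The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070 (2026)
16. Levin, L.A.: One-way functions and pseudorandom generators. Combinatorica 7 (1987)
17. Kothari, P.K., Livni, R.: Improper learning by refuting. ITCS (2018)
18. Gretton, A., Borgwardt, K.M., Rasch, M.J., Schölkopf, B., Smola, A.: A kernel two-sample test. JMLR 13 (2012)
19. Whitnall, C., Oswald, E., Standaert, F.X.: The myth of generic DPA… and the magic of learning. CT-RSA (2014)

**Table 1:** The two reductions for $t\ge2$ independently leaking shares. Polynomial factors in $t$ and $2^b$, and in $1/(1-\omega)$ for Theorem 2, are omitted.

| Result | Further assumptions | Given | Obtained |
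|---|---|---|---|
| Theorem 1 | None | An attack with $N$ traces, including $N_a$ attack traces | Share quality $r$ from $Nr^{t-1}$ open and $N$ unlabeled traces, for some $r^t\ge(\log M)/N_a$ |
| Theorem 2 | Identical shares, $\omega<1$ | Such a share learner, with $N\ge N_a$ | An attack with $N$ traces, including $N_a$ attack traces |
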